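# Identification and Posterior Consistency without Positivity for Gaussian Mixture Copulas with Continuous Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Questionnaires often skip an item for an entire group of respondents, which violates the positivity condition behind nonparametric missing-data theory. Gaussian mixture copulas with unspecified margins have been used to impute such data, but without a guarantee that they identify what was skipped. We give one, assuming that the margins are continuous and that no variable is independent of all the others. The conditional distribution on any set of positive probability determines the whole copula, the probability of the set, and the population quantiles of its points. This holds for all finite mixtures, whose parameters are then determined up to location and scale. It also holds for nonparametric location mixtures whose mixing law is sub-Gaussian on a smaller scale than the noise, and this threshold is sharp. As a consequence, the rank posterior with the margin adjustment is strongly consistent under every missing-at-random mechanism that leaves some complete cases. Here the prior must support the truth and bound either the number of components or, for location mixtures, the locations. For skip patterns and generic mixtures of known order, the copula is recovered at the parametric rate up to a logarithm.

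## 1 Introduction

Many values are missing by design. A survey asks a question only of certain age groups, or a clinic orders a second test only when the first is abnormal. Such data are missing-at-random (MAR; Rubin, 1976), since the reason for each omission is recorded. But they violate *positivity*, the requirement that every type of individual has some chance of being fully observed. In part of the population there are no complete cases, and any inference there is an extrapolation.

Our motivation is the imputation model of Feldman and Kowal (2022). It combines a Gaussian mixture copula (GMC) with the rank likelihood of Hoff (2007), and recovers the margins from the latent data by a device called the *margin adjustment*. The method is proposed for general MAR data, with no positivity condition. In its main application, a question on marijuana use was put to nobody older than 59. The posterior theory in that paper concerns a single Gaussian copula and almost every correlation matrix, following Murray et al. (2013). The authors suggest, from simulations, that it extends to mixtures.

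Behind this suggestion is a basic question. When the margins are arbitrary and the dependence is a flexible mixture, do the observed data determine the skipped part of the distribution?

Earlier work does not answer it. Nonparametric theory for general MAR data relies on positivity (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026). A Gaussian law can be recovered from a truncated sample (Daskalakis et al., 2018), but there the Gaussian scale is observed directly. Feldman, Reiter and Kowal (2024) locate the latent scale under nonignorable missingness by supplying external quantiles. Feldman and Gu (2026) and Liu (2026) obtain identification for other copula families from the full distribution.

For GMCs (Tewari et al., 2011), the parameters are known to be ambiguous up to the location and scale of each latent coordinate (Bilgrau et al., 2016; Tewari, 2023). We know of no published proof that this is the only ambiguity, even for complete data.

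There are two obstacles. First, although a Gaussian mixture density is analytic, we see it through unknown monotone maps, so we do not know which piece of it we are looking at. Analyticity alone cannot resolve this. The Clayton copula, for instance, is unchanged by truncation to a lower corner (Oakes, 2005). Second, the parameter space is not compact. A component can collapse, or drift into the skipped region, while retaining positive weight. A consistency proof must exclude such limits.

We address both obstacles with one rigidity theorem. For continuous margins, with no variable independent of all the others, we prove the following.

1. The conditional law on any set of positive probability determines the copula and the probability of that set. This covers all finite Gaussian mixtures, and nonparametric location mixtures below a sharp tail threshold. In these classes, the full-data law is identified under every MAR mechanism that produces complete cases.
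2. Under every such mechanism, the rank posterior with the margin adjustment is strongly consistent at each truth in the Kullback–Leibler support of the prior. The prior may live on mixtures with at most $H$ components, with no compactness condition, or on location mixtures with bounded locations.
3. Suppose that missingness is driven by fully observed variables, and the mixture is generic and of known order. If complete cases are common on some box, the copula and the central part of each margin are recovered at the rate $\log n/\sqrt n$ under standard priors.

Section 2 defines the models. Section 3 treats identification, and Section 4 treats the posterior. Section 5 gives an extension to mixed data and a limitation, and Section 6 concludes. All proofs are in the supplement.

## 2 Mixture Copulas and Missing Data

### 2.1 Latent Gaussian Mixtures

Fix $p\ge2$. Let $g$ be a positive density on $\mathbb R^p$, with marginal distribution functions $G_j$ and copula $C_g$. A law $P$ has *latent density* $g$ and margins $F_1,\dots,F_p$ if it is the law of
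$$Y_j=F_j^{-1}\{G_j(Z_j)\},\qquad Z\sim g .$$
We use three classes of latent densities.

- $\mathcal F_H$ consists of mixtures of at most $H$ nonsingular Gaussian densities.
- $\mathcal N_\tau$ consists of the densities of $\xi+\varepsilon$, where $\varepsilon\sim N_p(0,I)$ is independent of $\xi$ and $\Pr(|\xi_j|>t)=O(e^{-t^2/(2\tau^2)})$ for each $j$. The law of $\xi$ is otherwise arbitrary.
- $\mathcal B_L$ is the special case $\xi\in[-L,L]^p$. It is contained in every $\mathcal N_\tau$.

Write $\mathcal G=\bigcup_H\mathcal F_H\cup\bigcup_{\tau<1}\mathcal N_\tau$. These classes are preserved when coordinates are deleted. The truncated Dirichlet process mixture of factor models in Feldman and Kowal (2022) is a prior on $\mathcal F_H$.

Call a coordinate *isolated* if it is independent of the vector of all the others. Our standing assumption on the true law $P_0$ is as follows.

**Condition 1.** $P_0$ has continuous margins $F_{0j}$ and a latent density $g_0\in\mathcal G$ with no isolated coordinate.

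The components of $g_0$ may have diagonal covariances, since mixing alone can create the dependence.

### 2.2 Missingness-at-Random

A *MAR mechanism* $\pi$ reveals the coordinates in $O\subseteq\{1,\dots,p\}$ with probability $\pi_O(y_O)$. The $\pi_O$ are nonnegative Borel functions with $\sum_O\pi_O(y_O)=1$ for every $y$. Write $\pi_*(y)$ for the probability of a complete case.

Positivity would require $\pi_*>0$ almost everywhere. We require only $\int\pi_*\,dP_0>0$. The mechanism is unknown, and may be non-monotone and discontinuous. The data are $n$ independent copies of $(O,Y_O)$.

### 2.3 The Rank Posterior and the Margin Adjustment

Let $\mathcal D$ be the set of latent $n\times p$ matrices whose entries, within each column, are ordered like the observed entries of $Y$. Missing entries are unconstrained. For a prior $\Pi$, the rank posterior is
$$\Pi_n(dg,dz)\ \propto\ \Pi(dg)\prod_{i=1}^n g(z_i)\,1\{z\in\mathcal D\}\,dz .$$
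Let $Z_j^n(y)$ be the largest $z_{ij}$ among observed entries with $Y_{ij}\le y$. If there is none, use the smallest observed entry. The margin adjustment and the resulting joint distribution function are
$$\tilde F_j(y)=G_j\{Z_j^n(y)\},\qquad \tilde F(y)=C_g\{\tilde F_1(y_1),\dots,\tilde F_p(y_p)\}.$$

## 3 Identification without Positivity

### 3.1 One Window Determines the Copula

Suppose we see only the individuals in a set $E$, and do not know how many others there are.

**Theorem 1.** *Let $P_0$ satisfy Condition 1. Let $P$ have a latent density $g\in\mathcal G$ and arbitrary margins $F_j$. Suppose a Borel set $E$ has positive probability under both laws, and $P(\cdot\mid E)=P_0(\cdot\mid E)$. Then:*

*(a) $P(E)=P_0(E)$ and $C_g=C_{g_0}$. Moreover, $F_j(y_j)=F_{0j}(y_j)$ for all $j$ and $P_0$-almost every $y\in E$.*

*(b) If $g$ and $g_0$ are finite mixtures, then $g$ is the image of $g_0$ under a map $z_j\mapsto a_jz_j+b_j$, with all $a_j>0$.*

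Part (b) and the identifiability of Gaussian mixtures (Yakowitz and Spragins, 1968) determine the number of components, their weights and their correlation matrices. Taking $E=\mathbb R^p$ gives the complete-data identifiability of GMCs. Isolated coordinates must be excluded, because the margin of such a coordinate can be changed freely outside the window.

The proof starts from the fact that one map must transform all conditional densities of a latent coordinate simultaneously. This forces the map to be analytic, and Gaussian tails then force it to extend to a bijection of the whole line. The tail restriction in the definition of $\mathcal G$ cannot be relaxed.

**Proposition 1.** *There are laws $P_0$ and $P$ with continuous margins, latent densities in $\mathcal N_1$ and no isolated coordinates, and a set $E$, such that $P(\cdot\mid E)=P_0(\cdot\mid E)$ but $P_0(E)=1/2$ and $P(E)=1$.*

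Thus Theorem 1(a) holds throughout $\mathcal N_\tau$ if and only if $\tau<1$.

### 3.2 Identification under MAR

**Theorem 2.** *Let $P_0$ satisfy Condition 1, and let $\pi$ be a MAR mechanism with $\int\pi_*\,dP_0>0$. Let $P$ have a latent density in $\mathcal G$ and arbitrary margins. If $P$, under any MAR mechanism, gives the same observed-data law as $(P_0,\pi)$, then $P=P_0$.*

The complete cases determine the copula. They need not cover the range of every variable, and the incomplete cases supply the rest of each margin.

## 4 The Margin Adjustment without Positivity

### 4.1 Strong Posterior Consistency

**Theorem 3.** *Let $\mathcal M$ be $\mathcal F_H$ or $\mathcal B_L$, for any fixed $H$ or $L$. Let $P_0$ satisfy Condition 1 with $g_0\in\mathcal M$, and let $F_0$ be its distribution function. Let $\Pi$ be a prior on $\mathcal M$ with $\Pi\{g:\mathrm{KL}(g_0\|g)<\delta\}>0$ for all $\delta>0$. Then, for every MAR mechanism with $\int\pi_*\,dP_0>0$ and every $\epsilon>0$,*
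$$\Pi_n\Big\{\|\tilde F-F_0\|_\infty+\|C_g-C_{g_0}\|_\infty+\max_j\|\tilde F_j-F_{0j}\|_\infty>\epsilon\Big\}\to0\quad\text{almost surely.}$$

The bound $H$ may exceed the true order, and the means and covariances are unrestricted. The theorem therefore applies to the truncated prior of Feldman and Kowal (2022), at every factor mixture in its support that has no isolated coordinate. For continuous data, this proves the extension they suggested. With $\mathcal M=\mathcal B_L$, it applies to an untruncated Dirichlet process location mixture whose base measure has support $[-L,L]^p$.

The conclusion $P(E)=P_0(E)$ in Theorem 1 is what removes the need for compactness. The components that fit the observed region must already have total weight one. No weight is left for a component hiding in the skipped region.

### 4.2 The Rate of Extrapolation

Analytic continuation is usually unstable, so one might expect very slow convergence. For skip patterns and generic finite mixtures, this does not happen.

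**Condition 2.** The density $g_0$ has exactly $H$ components. The off-diagonal parts of their precision matrices $\Omega_1,\dots,\Omega_H$ are pairwise distinct. For each $j$, there are $h$ and $k\ne j$ with $(\Omega_h)_{jk}\ne0$.

This holds on an open set of parameters of full measure.

**Theorem 4.** *Assume Conditions 1 and 2. Let $\Pi$ be a prior on $\mathcal F_H$ with $\Pi\{\mathrm{KL}(g_0\|g)\le r\}\ge r^d$ for some $d$ and all small $r$. Suppose the mechanism depends only on a set $A$ of variables that are always observed. Suppose also that $\pi_*$ is bounded away from zero when $(F_{0j}(y_j))_{j\in A}$ lies in some nonempty open box in $(0,1)^A$. Then, for every $\eta\in(0,1/2)$ and every $M_n\to\infty$,*
$$\Pi_n\Big\{\|C_g-C_{g_0}\|_\infty+\max_j\sup_{\eta\le F_{0j}(y)\le1-\eta}|\tilde F_j(y)-F_{0j}(y)|>\frac{M_n\log n}{\sqrt n}\Big\}\to0$$
*in probability.*

The copula error is taken over the whole cube, including the region with no complete cases. The prior condition holds whenever the mixture parameters, or the factor-model parameters, have a positive continuous prior density near a representation of $g_0$.

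## 5 Extensions for Mixed Data

Identification extends to binary, ordinal and count variables, as long as they do not drive the missingness.

**Corollary 1.** *Let $P_0$ have a latent density in $\mathcal G$. Suppose the law of its first $r\ge2$ variables satisfies Condition 1, and the other margins are arbitrary. Let $\pi$ be a MAR mechanism that depends only on the first $r$ variables, with $\int\pi_*\,dP_0>0$. Then the conclusion of Theorem 2 holds.*

The situation changes when the skip is triggered by a discrete variable.

**Proposition 2.** *Every strictly positive contingency table with $N$ cells has a latent density in $\mathcal F_N$.*

Suppose all variables take finitely many values, and $Y_2$ is skipped at some value of $Y_1$. With enough components, every positive conditional law of $Y_2$ at that value is then compatible with the data. In the application of Feldman and Kowal (2022), age is recorded in whole years, so our positive results do not cover that analysis.

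## 6 Conclusion

For continuous data with no isolated variable, the mixture copulas studied here can replace positivity, although they leave every margin unspecified. One window determines both the copula and the fraction of the population that the window represents. The second fact makes the rank posterior consistent over a noncompact space of finite mixtures. These guarantees rest on the copula model holding in the skipped region, which the data cannot verify.

We have not proved posterior consistency with ties, or for untruncated Dirichlet process mixtures with unrestricted locations and scales. The rates for overfitted mixtures and for $\mathcal B_L$ also remain open here.

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268.

Barron, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.

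Bilgrau, A. E., et al. (2016). GMCM: Unsupervised clustering and meta-analysis using Gaussian mixture copula models. *Journal of Statistical Software*, 70(2).

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

Feldman, J. and Kowal, D. R. (2022). Nonparametric copula models for multivariate, mixed, and missing data. arXiv:2210.14988.

Feldman, J., Reiter, J. P. and Kowal, D. R. (2024). Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463.

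Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. *Proceedings of the First Seattle Symposium in Biostatistics*.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8, 227–231.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics*, 1, 265–283.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Liu, Y. (2026). Bayesian heterogeneous copula mixtures with nonparametric margins: Consistency, identifiability and tail asymmetry in physical fitness data. arXiv:2610.08317.

Murray, J. S., Dunson, D. B., Carin, L. and Lucas, J. E. (2013). Bayesian Gaussian copula factor models for mixed data. *Journal of the American Statistical Association*, 108, 656–665.

Oakes, D. (2005). On the preservation of copula structure under truncation. *Canadian Journal of Statistics*, 33, 465–468.

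Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63, 581–592.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Tewari, A. (2023). On the estimation of Gaussian mixture copula models. *ICML*.

Tewari, A., Giering, M. J. and Raghunathan, A. (2011). Parametric characterization of multimodal distributions with non-Gaussian modes. *IEEE ICDM Workshops*.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 209–214.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113.

---

# Supplement

## A Proofs

Every density in $\mathcal G$ is positive and real analytic. We repeatedly use the fact that a nonzero analytic function on a connected open set vanishes only on a null set. The letter $C$ without a subscript denotes a constant that may change between lines.

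### A.1 Two lemmas on the line

A *section pair* of $g$ is a pair $A_i(t)=a_i\,g(t,u_i)$, $i=1,2$. Here $a_i>0$, the variable $t$ is one coordinate, and the other coordinates are frozen at $u_i$.

**Lemma 1.** *Let $(A_1,A_2)$ and $(B_1,B_2)$ be section pairs of members of $\mathcal G$, with $A_2/A_1$ nonconstant. Suppose $\sigma$ is analytic on an open interval and*
$$A_i=(B_i\circ\sigma)\,\sigma',\qquad i=1,2. \tag{1}$$
*Then $\sigma$ extends to an analytic bijection of $\mathbb R$ with $\sigma'>0$, and (1) holds on $\mathbb R$.*

*Proof.* Fix $t_0$ in the interval, and set $\alpha(t)=\int_{t_0}^tA_1$ and $\beta(y)=\int_{\sigma(t_0)}^yB_1$. These are analytic diffeomorphisms from $\mathbb R$ onto bounded intervals, and $\sigma=\beta^{-1}\circ\alpha$ near $t_0$. It suffices to show that their ranges coincide. By symmetry, we need only exclude $\alpha(\infty)<\beta(\infty)$.

The functions $(A_2/A_1)\circ\alpha^{-1}$ and $(B_2/B_1)\circ\beta^{-1}$ agree near zero, and hence on their common domain. If $\alpha(\infty)<\beta(\infty)$, the second is analytic and nonconstant at $\alpha(\infty)$. Its Taylor expansion gives $r\in\mathbb R$, $c\ne0$ and an integer $k\ge1$ such that
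$$f(t):=A_2(t)-rA_1(t)\sim c\,A_1(t)\Big(\int_t^\infty A_1\Big)^k,\qquad t\to\infty. \tag{2}$$

Suppose first that the $A_i$ come from a finite mixture. A nonzero signed sum of Gaussian functions is asymptotic to its dominant term. Thus $f\sim ae^{q}$ and $A_1\sim be^{q_1}$ for quadratics $q$ and $q_1$. Mills' ratio gives $\int_t^\infty A_1\sim b'e^{q_1(t)}/t$. By (2), $t^ke^{q-(k+1)q_1}$ has a finite nonzero limit. This is impossible for a polynomial exponent.

Suppose next that the $A_i$ come from $\mathcal N_\tau$ with $\tau<1$. We use a one-sided form of the uncertainty principle of Hardy (1933). Choose $\tau<s<1$. Then $Ee^{\xi_j^2/(2s^2)}<\infty$, and $(t-x)^2+x^2/s^2\ge t^2/(1+s^2)$ for all $x$. Hence $A_1(t)\le Ce^{-t^2/\{2(1+s^2)\}}$, and (2) gives
$$|f(t)|\le Ce^{-t^2/(1+s^2)}\quad\text{for large }t.$$
Also, $f$ is the convolution of the standard normal density with a finite signed measure. It is therefore entire, with $|f(x+iy)|\le Ce^{y^2/2}$.

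For a nonzero entire function bounded by $Ce^{C|z|^2}$, the indicator $\iota(\vartheta)=\limsup_{R\to\infty}R^{-2}\log|f(Re^{i\vartheta})|$ satisfies $\iota(0)+\iota(\pi/2)\ge0$ (Levin, 1996, Lecture 8). Here that sum is at most $\frac12-\frac1{1+s^2}<0$, a contradiction. ∎

**Lemma 2.** *If both pairs in Lemma 1 come from finite mixtures, then $\sigma$ is affine.*

*Proof.* Work in the field of quotients of complex-valued analytic functions on $\mathbb R$. Transcendence degrees are over $\mathbb C$. We use the following case of Ax (1971, Theorem 3): if analytic functions $y_1,\dots,y_N$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}\mathbb C(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})\ge N+1 .$$

Equation (1) is preserved if the same linear change of basis is applied to both pairs. Allowing signed Gaussian sums, we may thus assume that $R=A_2/A_1$ tends to zero as $t\to\infty$. Then
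$$R\sim ae^{q},\qquad R'/A_1\sim b\,q'e^{q-q_1},$$
where $ab\neq0$, $q$ has degree one or two, and $q_1$ has degree exactly two.

We claim that $R$ and $R'/A_1$ are algebraically independent. The ratio of two distinct monomials in them is asymptotic to a nonzero multiple of $(q')^ke^{(i+k)q-kq_1}$, for integers $(i,k)\ne(0,0)$. In modulus, this tends to zero or infinity. Indeed, if $k=0$ the exponent is nonconstant. If $k\ne0$ and $q$ is linear, the exponent is quadratic. If $k\ne0$ and $q$ is quadratic, the factor $(q')^k$ cannot be balanced by the exponential of a polynomial. So every nonzero polynomial in $R$ and $R'/A_1$ has a dominant term, which proves the claim.

Discard the constant terms from the exponents of $A_1,A_2$, and let $v_1,\dots,v_m$ be a basis of the additive group they generate. Define $w_1,\dots,w_l$ likewise for $B_1,B_2$. The fields
$$\mathbb K_A=\mathbb C(t,e^{v_1},\dots,e^{v_m}),\qquad \mathbb K_B=\mathbb C(\sigma,e^{w_1\circ\sigma},\dots,e^{w_l\circ\sigma})$$
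have transcendence degrees at most $m+1$ and $l+1$. By (1),
$$R=(B_2/B_1)\circ\sigma,\qquad R'/A_1=\{(B_2/B_1)'/B_1\}\circ\sigma .$$
Both functions therefore belong to both fields. It follows that the compositum has transcendence degree at most $m+l$.

By Ax's theorem, the $m+l$ functions $v_a$ and $w_b\circ\sigma$ satisfy a nontrivial rational relation modulo constants. The relation must involve $\sigma$, since the $v_a$ are independent. Hence $w(\sigma(t))$ is a polynomial in $t$ for some nonconstant polynomial $w$. Thus $\sigma$ and $\sigma'$ are algebraic over $\mathbb C(t)$.

Finally, exponentials of algebraic functions that are distinct modulo constants are linearly independent over the algebraic functions. To see this, apply Ax's theorem to a basis of the group that the exponents generate modulo constants. The exponentials become constant multiples of distinct Laurent monomials in algebraically independent elements.

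In $A_1=(B_1\circ\sigma)\sigma'$, the exponents on each side are distinct modulo constants. Each term on the left must therefore equal a single term on the right whose exponent differs from it by a constant. This makes $\sigma'$ constant. ∎

### A.2 Proof of Theorem 1

We use the *uniform scale* $U_j=F_{0j}(Y_j)$. On this scale, $P_0$ has the copula density $c_0$. The image $Q$ of $P$ has distribution function $C_g\{T_1(u_1),\dots,T_p(u_p)\}$, where the $T_j$ are its margins.

By the *density* of a law we mean the density of its absolutely continuous part. Let $c$ be the density of $C_g$. Lebesgue differentiation shows that $Q$ has density $c\{T(u)\}\prod_jT_j'(u_j)$, read as zero if some $T_j(u_j)\in\{0,1\}$.

**Lemma 3.** *Let $g_0,g\in\mathcal G$, where $g_0$ has no isolated coordinate. Let $\kappa>0$ and let $T_j:(0,1)\to[0,1]$ be nondecreasing. Suppose that*
$$c_0(u)=\kappa\,c\{T(u)\}\prod_jT_j'(u_j)$$
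*on a set of positive measure. Then $\kappa=1$, $c=c_0$, and $T(u)=u$ almost everywhere on that set. For finite mixtures, the conclusion of Theorem 1(b) holds.*

*Proof.* Put $S_j=G_j^{-1}\circ T_j\circ G_{0j}$. On the corresponding latent set $E$, the $S_j$ are finite and differentiable, and
$$g_0(x)=\kappa\,g\{S(x)\}\prod_jS_j'(x_j). \tag{3}$$

Take any $E'\subseteq E$ of positive measure. Fix $j$, and write $x=(t,u)$ with $t=x_j$. Remove from $E'$ the null set of points whose slice $\{v:(t,v)\in E'\}$ is null. By Fubini's theorem, the set
$$I=\{t:(t,u)\in E',\ (t,v)\in E'\}$$
has positive measure for a non-null set of pairs $(u,v)$.

Since $j$ is not isolated, there are $t,t'$ for which the analytic function $g_0(t,u)g_0(t',v)-g_0(t',u)g_0(t,v)$ of $(u,v)$ is not identically zero. So we can choose $(u,v)$ such that $I$ has positive measure and $A_1=g_0(\cdot,u)$, $A_2=g_0(\cdot,v)$ are not proportional. By (3), there is a section pair of $g$ with $A_i=(B_i\circ S_j)S_j'$ on $I$.

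Let $R_A=A_2/A_1$ and $R_B=B_2/B_1$. Choose a density point $t_0\in I$ with $R_A'(t_0)\ne0$. Differentiating $R_A=R_B\circ S_j$ along $I$ gives $R_B'\{S_j(t_0)\}\ne0$. Near $t_0$, therefore, $S_j$ agrees on $I$ with the analytic function $\sigma_j=R_B^{-1}\circ R_A$. Their derivatives agree at the non-isolated points of this set.

Thus (1) holds on a set of positive measure, and hence near $t_0$. Lemma 1 extends $\sigma_j$ to an increasing analytic bijection of $\mathbb R$. Because of the initial removal, $S_j=\sigma_j$ and $S_j'=\sigma_j'$ on a subset of $E'$ of positive measure.

Repeat this for $j=1,\dots,p$, each time within the previous subset. Then (3) holds with $\sigma$ in place of $S$ on a set of positive measure, and so on all of $\mathbb R^p$. Integration gives $\kappa=1$, and shows that $\sigma$ carries $g_0$ to $g$. Hence $c=c_0$ and $\sigma_j=G_j^{-1}\circ G_{0j}$.

This last map does not depend on $E'$. Every non-null subset of $E$ thus contains a non-null set on which $S$ equals it, so $T(u)=u$ almost everywhere on the original set. For finite mixtures, each $\sigma_j$ is affine by Lemma 2. ∎

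To prove Theorem 1, remove from $E$ the points with some coordinate in a closed interval of constancy of $F_{0j}$. They form a $P_0$-null set. Every remaining point is the only preimage of its value on the uniform scale. So $P_0=\kappa Q$ on a set of positive measure there, with $\kappa=P_0(E)/P(E)$. Apply Lemma 3, noting that $T_j\{F_{0j}(y_j)\}=F_j(y_j)$ at the remaining points. ∎

### A.3 Degenerate limits, and proofs of Theorem 2 and Corollary 1

On the uniform scale, write $\pi$ for the mechanism composed with the quantile functions, and set $E_O=\{\pi_O>0\}$. A subscript $O$ on a law or density denotes its marginal. The probability that variable $j$ is observed is
$$\omega_j=\sum_{O\ni j}\pi_O=1-\sum_{O\not\ni j}\pi_O . \tag{4}$$
This does not depend on $u_j$. It is positive on a non-null set, since $\omega_j\ge\pi_*$.

**Lemma 4.** *Assume Condition 1 and $\int\pi_*\,dP_0>0$. Let $Q$ be a law on $[0,1]^p$ that has a latent density in $\mathcal G$, or is a weak limit of laws $Q^m$ on $[0,1]^p$ with latent densities in a fixed $\mathcal F_H$. If the density of $Q_O$ equals $c_{0,O}$ almost everywhere on $E_O$ for every nonempty $O$, then $Q=P_0$.*

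*Proof. Step 1: the copula.* In the first case, Lemma 3 applied on $\{\pi_*>0\}$ shows that $Q$ has the copula $C_{g_0}$.

In the second case, write the distribution function of $Q^m$ as
$$\sum_{h=1}^Hw_h^m\,\Phi_{\Gamma_h^m}\{s_h^m(u)\},\qquad s_{hj}^m=\frac{(G_j^m)^{-1}\circ T_j^m-\mu_{hj}^m}{\lambda_{hj}^m}.$$
Here $\mu_{hj}^m$, $\lambda_{hj}^m$ and $\Gamma_h^m$ are the component means, standard deviations and correlation matrices, and $\Phi_\Gamma$ is the $N_p(0,\Gamma)$ distribution function.

By compactness and Helly's theorem, pass to a subsequence along which $w_h^m\to w_h$, $\Gamma_h^m\to\Gamma_h$ and $s_{hj}^m\to s_{hj}$ pointwise. The limits $s_{hj}$ are nondecreasing with values in $[-\infty,\infty]$. Since $\Phi_\Gamma(s)$ is jointly continuous, $Q=\sum_hw_hQ_h$, where $Q_h$ has distribution function $\Phi_{\Gamma_h}\{s_h(u)\}$ off countably many hyperplanes.

If $\Gamma_h$ is nonsingular, the density of $Q_h$ is $\phi_{\Gamma_h}\{s_h(u)\}\prod_js_{hj}'(u_j)$, read as zero where some $s_{hj}$ is infinite.

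If $\Gamma_hv=0$ for some $v\ne0$, the density is zero. Indeed, small cubes around $u$ have no mass if some $s_{hj}$ is locally constant at $u_j$. They also have no mass if $s_h$ is finite and continuous at $u$ and $v^\top s_h(u)\ne0$. Apart from countably many hyperplanes, the remaining set meets each line in a direction $j$ with $v_j\ne0$ in at most two points, so it is null.

Call $h$ *active* at $u$ if it contributes a positive term to the density of $Q$ there. Some component is active at almost every point of $\{\pi_*>0\}$. Hence a fixed nonempty set $\mathcal H$ is the active set on a subset $E'$ of positive measure.

Fix $h_1\in\mathcal H$ and $u\in E'$. For $h\in\mathcal H$ and each $j$, we have $s_{hj}^m=a^ms_{h_1j}^m+b^m$ with $a^m>0$. Both limits have positive finite derivatives at $u_j$. Evaluating at $u_j$ and at a slightly larger point shows that $a^m\to a\in(0,\infty)$ and $b^m\to b\in\mathbb R$. Thus $s_{hj}=as_{h_1j}+b$ everywhere.

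The active components therefore share a latent scale. That is, $\sum_{h\in\mathcal H}w_hQ_h$ is $\kappa=\sum_{h\in\mathcal H}w_h$ times a law with a latent density in $\mathcal F_H$. Its density equals $c_0$ almost everywhere on $E'$. Lemma 3 gives $\kappa=1$, so this sum is all of $Q$, and $Q$ has the copula $C_{g_0}$.

*Step 2: the margins.* Let $T_j$ be the margins of $Q$, and fix $O$. Let $J\subseteq O$ be the set of coordinates that are not isolated in $g_{0,O}$. Then $c_{0,O}(u_O)=c_{0,J}(u_J)$, and $g_{0,J}$ has no isolated coordinate. Almost everywhere on $E_O$,
$$c_{0,J}(u_J)=\Big\{\prod_{k\in O\setminus J}T_k'(u_k)\Big\}\,c_{0,J}\{T(u)_J\}\prod_{j\in J}T_j'(u_j).$$
If $J$ is empty, the product in braces equals one. Otherwise, freeze $u_{O\setminus J}$ and apply Lemma 3 on each section of positive measure. The product in braces again equals one, and $T_j(u_j)=u_j$ almost everywhere on the section for $j\in J$. Since $T_j'=1$ almost everywhere on the fixed points of $T_j$, in both cases $\prod_{j\in O}T_j'=1$ almost everywhere on $E_O$.

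Take logarithms, integrate over the cube and use (4):
$$0=\sum_O\int\pi_O\sum_{j\in O}\log T_j'\,du=\sum_j\Big(\int\omega_j\Big)\int_0^1\log T_j' .$$
The rearrangement is valid because the positive parts are integrable. As $\int T_j'\le1$, Jensen's inequality makes each term nonpositive, with equality only if $T_j'=1$ almost everywhere. A nondecreasing map into $[0,1]$ with this derivative is the identity. ∎

*Proof of Theorem 2.* We first remove the unknown mechanism, by a version of the uniqueness argument of Gill et al. (1997). Let $\bar\pi$ be the mechanism accompanying $P$. Let $f_O$ and $f_{0,O}$ be the densities of $P_O$ and $P_{0,O}$ with respect to their sum.

Under the common observed-data law, $\rho=f_O/f_{0,O}$ lies in $(0,\infty)$ almost surely, and
$$E\rho\le\sum_O\int\pi_O\,dP_O=1,\qquad E\rho^{-1}\le\sum_O\int\bar\pi_O\,dP_{0,O}=1 .$$
Since $\rho+\rho^{-1}\ge2$, we get $\rho=1$. Hence $\pi_OP_O\ge\pi_OP_{0,O}$ as measures. Both sides have total mass one when summed over $O$, so
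$$\pi_OP_O=\pi_OP_{0,O}\quad\text{for all }O. \tag{5}$$
Pass to the uniform scale as in the proof of Theorem 1, and apply Lemma 4. ∎

*Proof of Corollary 1.* The proof of (5) did not use continuity. Deleting the last $p-r$ variables leaves a MAR mechanism for the first $r$, so Theorem 2 identifies their law.

Put these $r$ variables on the uniform scale, and fix $v\in\mathbb R^{p-r}$. Under either law, their subdensity on the event $\{(Y_{r+1},\dots,Y_p)\le v\}$ is analytic on $(0,1)^r$. Indeed, integrating a member of $\mathcal G$ over an orthant in the last coordinates leaves an analytic function of the others. By (5), the two subdensities agree on a set of positive measure. They therefore agree everywhere, for every $v$. ∎

### A.4 Proof of Theorem 3

We bound the numerator and denominator of the posterior separately, as in Schwartz (1965). Ranks are almost surely unchanged on the uniform scale, so we work there. Let $\tilde Q$ be the law on $[0,1]^p$ with copula $C_g$ and margins equal to $\tilde F_j$ on $[0,1)$. Since $P_0$ has uniform margins, it suffices to prove that the posterior of $\tilde Q$ concentrates on weak neighborhoods of $P_0$.

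Let $m_O=\pi_Oc_{0,O}$ be the observed-data density. Let $\nu_j$ be the probability that variable $j$ is observed, and $n_j$ the number of its observed entries. Let $e_j$ be the density of $U_j$ given that it is observed. By (4), $0<e_j\le1/\nu_j$. Define the finite constant
$$\Lambda=\sum_O\int m_O\log c_{0,O}-\sum_j\nu_j\int e_j\log e_j .$$

*Step 1: the denominator.* Write $L(g)=P_g(Z\in\mathcal D)$, and let $z^0$ be the true latent matrix. Let $f_j$ be the density of a true latent entry in column $j$ given that it is observed. It is bounded and has finite variance.

In each column, draw $n_j$ new independent values from $f_j$ and arrange them in the observed order. The resulting array $z'$ has density $\prod_jn_j!\prod_{ij}f_j(z'_{ij})$ on the order constraints, the last product being over observed entries. With $E'$ denoting expectation over $z'$, Jensen's inequality gives
$$\log\Big\{L(g)\prod_jn_j!\Big\}\ge E'\sum_i\log g_{O_i}(z_i')-\sum_jn_j\int f_j\log f_j .$$

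Empirical measures converge in the quadratic Wasserstein distance, and sorting is the optimal coupling on the line. Hence $n^{-1}E'\sum_{ij}(z'_{ij}-z^0_{ij})^2\to0$ almost surely. Each $g\in\mathcal M$ satisfies $|\nabla\log g_O(z)|\le C(1+|z|)$, with $C$ depending on $g$. By the Cauchy–Schwarz inequality, we may replace $z'$ by $z^0$ at a cost of $o(n)$.

The strong law now shows that the right side, divided by $n$, converges to
$$\Lambda-\sum_O\int\pi_O\,g_{0,O}\log(g_{0,O}/g_O)\ \ge\ \Lambda-\mathrm{KL}(g_0\|g).$$
Here $\pi$ is read on the true latent scale, and the inequality is data processing. Fubini's theorem, Fatou's lemma and the support condition give
$$\liminf_n\frac1n\log\Big\{\prod_jn_j!\int L(g)\,\Pi(dg)\Big\}\ge\Lambda\quad\text{a.s.} \tag{6}$$

*Step 2: coarsening.* Divide $[0,1]$ into $K$ equal bins, where $K$ is a power of two. A superscript $K$ denotes averaging over the resulting cells. For a law $Q$, let $q^K$ be its histogram density, and set
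$$d_K(Q)=\sum_O\int m_O\log(c_{0,O}/q_O^K).$$
This is the Kullback–Leibler divergence between the observed-data laws of $c_0$ and $q^K$ under $\pi$. Also set
$$\epsilon_K'=\sum_O\int m_O\log\frac{m_O}{m_O^K},\qquad \epsilon_K''=\sum_j\nu_j\int e_j\log\frac{e_j}{e_j^K},\qquad \delta_K=\epsilon_K'+\epsilon_K''+\frac1K .$$
The entropies involved are finite, so martingale convergence and Fatou's lemma give $\delta_K\to0$. We claim that, for each $K$,
$$\Pi_n\{d_K(\tilde Q)>\delta_K\}\to0\quad\text{a.s.} \tag{7}$$

The *coarse data* are the missingness patterns and the bins of the observed entries. Let $n_{jk}$ be the bin counts, which are eventually all positive. Let $\mathcal D_K$ impose only the order constraints between different bins. The histogram of $\tilde Q$ depends only on $g$ and the cut points $Z_j^n(k/K)$, $1\le k<K$. These cut points are functions of $Z$ and the coarse data. Let
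$$N=\int P_g\{Z\in\mathcal D,\ d_K(\tilde Q)>\delta_K\}\,\Pi(dg),$$
and define $N_K$ in the same way with $\mathcal D_K$.

*Step 3: the order within bins.* If the data had density $m^K$, all $\prod_{jk}n_{jk}!$ orderings within bins would be equally likely given the coarse data. Their sets $\mathcal D$ partition $\mathcal D_K$ up to a null set. So the conditional mean of $N$ would be $N_K/\prod_{jk}n_{jk}!$.

Fix $\gamma>0$. Under the true law, the likelihood ratio of $m$ to $m^K$ is eventually at most $e^{n(\epsilon_K'+\gamma)}$. On that event, a change of measure and Markov's inequality show that
$$N\le e^{n(\epsilon_K'+2\gamma)}\,N_K\Big/\prod_{jk}n_{jk}! \tag{8}$$
fails with probability at most $e^{-n\gamma}$. By the Borel–Cantelli lemma, (8) holds eventually.

*Step 4: the coarse likelihood.* There are at most $n^{pK}$ choices of the rows that attain the cut points. Condition on those rows. Every other row must then fall in its recorded cell, and these events are independent. Therefore
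$$N_K\le n^{pK}\sup_{d_K(Q)>\delta_K}\ \max_{|I|\le pK}\ \prod_{i\notin I}Q_{O_i}(\text{cell of row }i).$$

There are finitely many combinations of pattern and cell. Even after $pK$ rows are removed, each eventually occurs at least $1-\gamma$ times its expected number of times. All the logarithms in the product are nonpositive, and $Q_O(\text{cell})=K^{-|O|}q_O^K$. Letting $\gamma\downarrow0$ gives
$$\limsup_n\frac1n\log N_K\le\sum_O\int m_O\log c_{0,O}-\delta_K-\sum_j\nu_j\log K .$$
Stirling's formula gives
$$\frac1n\log\frac{n_j!}{\prod_kn_{jk}!}\to\nu_j\Big(\log K-\int e_j^K\log e_j^K\Big).$$
Combining these with (8) yields $\limsup_n n^{-1}\log(N\prod_jn_j!)\le\Lambda-1/K$. Together with (6), this proves (7).

*Step 5: separation.* Fix an open weak neighborhood of $P_0$. We show that for some $K$ it contains every law $Q$ with a latent density in $\mathcal M$ and $d_K(Q)\le\delta_K$. If not, there is a sequence of such laws, with $K\to\infty$, that converges weakly to some $Q\ne P_0$. Their histograms $q^K$ have the same weak limit.

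By Pinsker's inequality, $\pi_Oq_O^K\to\pi_Oc_{0,O}$ in $L^1$. Along a subsequence, $q_O^K\to c_{0,O}$ almost everywhere on $E_O$. Fatou's lemma, applied with nonnegative continuous test functions, gives $Q_O\ge1_{E_O}c_{0,O}\,du$.

Extend $\pi$ to the closed cube by replacing coordinates equal to 0 or 1 by $1/2$. Then
$$\sum_O\int\pi_O\,dQ_O=1=\sum_O\int\pi_Oc_{0,O},$$
so $Q_O=c_{0,O}\,du$ on $E_O$.

If $\mathcal M=\mathcal F_H$, Lemma 4 gives $Q=P_0$. If $\mathcal M=\mathcal B_L$, the mixing laws converge weakly along a subsequence. The latent densities then converge in $L^1$, so $Q$ has a latent density in $\mathcal B_L$, and Lemma 4 again gives $Q=P_0$. This contradiction and (7) prove the theorem. ∎

### A.5 Proof of Theorem 4

We stay on the uniform scale. Let $V=\prod_jV_j$ be a closed box in $(0,1)^p$ with nonempty interior. Choose $V_A$ inside the box in the theorem, and take $V_j=[\eta,1-\eta]$ for $j\notin A$. Let $d_V(Q)$ be the supremum of $|Q(B)-P_0(B)|$ over rectangles $B=\prod_j(a_j,b_j]\subseteq V$.

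**Lemma 5.** *Assume Conditions 1 and 2. For all $Q$ in some weak neighborhood of $P_0$, with latent density $g\in\mathcal F_H$ and margins $T_j$,*
$$\|C_g-C_{g_0}\|_\infty+\max_j\sup_{u\in V_j}|T_j(u)-u|\le C\,d_V(Q).$$

*Proof.* Suppose not, and take $Q^m\to P_0$ along which $d_V(Q^m)$ is of smaller order than the left side.

Step 1 of Lemma 4 gives a subsequence along which the active components converge, after an affine change of latent scale. By Lemma 3, their limit is an affine image of $g_0$, so all $H$ components are active. Relabel them, and standardize every mixture so that its first component has zero means and unit variances. The parameter vectors then satisfy $\theta^m\to\theta_0$.

Regard $V$ as a box $[a,b]$ on the true latent scale. The maps $S_j^m=(G_j^m)^{-1}\circ T_j^m\circ G_{0j}$ converge uniformly to the identity on $V_j$. Put
$$r_m=|\theta^m-\theta_0|+\max_j\sup_{t\in V_j}|S_j^m(t)-t| .$$
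Since $\|C_g-C_{g_0}\|_\infty\le(p+1)\|g-g_0\|_1$, the left side in the lemma is $O(r_m)$. Hence $d_V(Q^m)=o(r_m)$.

Let $\dot\theta^m=(\theta^m-\theta_0)/r_m$ and $\delta_j^m(t)=\{S_j^m(t)-t\}/r_m$. Set $\Psi(\theta,a,x)=\int_{(a,x]}g_\theta$. Taylor expansion at $(\theta_0,a,x)$ gives, uniformly for $x\in V$,
$$\nabla_\theta\Psi\cdot\dot\theta^m+\sum_j\big\{\partial_{a_j}\Psi\;\delta_j^m(a_j)+\partial_{x_j}\Psi\;\delta_j^m(x_j)\big\}\to0. \tag{9}$$

Pass to a subsequence along which $\dot\theta^m$, $\delta_j^m(a_j)$ and $\delta_j^m(b_j)$ converge. In (9), set $x_k=b_k$ for $k\ne j$. Then $\partial_{x_j}\Psi$ is bounded away from zero, so $\delta_j^m$ converges uniformly to an analytic function $\delta_j$. The limits satisfy $|\dot\theta|+\max_j\|\delta_j\|_\infty=1$.

Write $g_0=\sum_he^{\ell_h}$ with quadratic $\ell_h$, and let $\dot\ell_h$ be the derivative of $\ell_h$ in the direction $\dot\theta$. Applying $\partial_{x_1}\cdots\partial_{x_p}$ to the limit of (9) gives
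$$\sum_he^{\ell_h}f_h=0,\qquad f_h=\dot\ell_h+\sum_j\{\delta_j'(x_j)+\delta_j(x_j)\,\partial_j\ell_h\}. \tag{10}$$

We claim that every $f_h$ vanishes. Let $\mathbb K$ be the field generated by the analytic functions of a single coordinate on the interior of $V$. It contains the $f_h$ and is closed under differentiation. Suppose the $e^{\ell_h}$ are linearly dependent over $\mathbb K$. Take a shortest relation, divide by one of its terms, and differentiate in each variable. By minimality, all the resulting terms vanish. Hence $e^{\ell_h-\ell_k}\in\mathbb K$ for some $h\ne k$.

By Condition 2, $\ell_h-\ell_k$ has a nonzero mixed term, involving $x_j=t$, say. Its exponential is a rational expression in finitely many univariate functions. Freeze the other coordinates at two generic values and take the ratio. This places $e^{\lambda t}$, for uncountably many $\lambda$, in one finitely generated field of functions of $t$. But exponentials with rationally independent rates are algebraically independent, a contradiction. The claim follows.

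For $j\ne k$, the equation $\partial_j\partial_kf_h=0$ says that $(\Omega_h)_{jk}\{\delta_j'(x_j)+\delta_k'(x_k)\}$ is constant. By Condition 2, every $\delta_j$ is affine.

The equation $f_h=0$ now says that $\dot\theta$ moves component $h$ exactly as the map $x\mapsto x+\epsilon\delta(x)$ does, to first order in $\epsilon$. The first component has fixed means and variances, so $\delta=0$. Then $\dot\theta=0$, contradicting the normalization. ∎

It remains to bound $d_V(\tilde Q)$ under the posterior. We compare the true experiment with one in which the rank posterior is an exact conditional law.

*Step 1: an auxiliary experiment.* Define a joint law $\mathbb Q$ as follows. Draw $g\sim\Pi$, and then $n$ independent latent rows from $g$. Let $W$ be their complete matrix of column ranks. Draw the columns $U_A$ from their true conditional law given the ranks $W_A$. Finally, draw the missingness patterns from $\pi(\cdot\mid U_A)$.

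Let $X$ consist of $U_A$, the patterns and the ranks among observed entries. Given $X$, the factors from the last two draws do not depend on $(g,Z)$ for $Z\in\mathcal D$. Thus $\mathbb Q(dg,dz\mid X)=\Pi_n(dg,dz)$.

Let $\mathbb P$ be the law obtained by drawing $X$ from the true experiment and then $(g,Z)$ from $\Pi_n$. Data processing and the chain rule give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathrm{KL}\Big(g_0^{\otimes n}\,\Big\|\int g^{\otimes n}\,\Pi(dg)\Big)+I(Z^0_A;Z^0_{A^c}\mid W_A), \tag{11}$$
where the mutual information refers to the true latent matrix $Z^0$. Restricting the prior to $\{\mathrm{KL}(g_0\|g)\le1/n\}$ bounds the first term by $1+d\log n$, as in Barron (1999).

*Step 2: the information term.* Let $g_0(\cdot\mid x)$ be the conditional density of the other coordinates given $Z_A=x$. Adjoining the component label gives
$$\mathrm{KL}\{g_0(\cdot\mid x)\|g_0(\cdot\mid x')\}\le C(1+|x|^2+|x'|^2)\,|x-x'|^2 .$$
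Indeed, the label has quadratic log odds, so Hoeffding's lemma bounds its contribution. Given the label, the law is Gaussian with affine mean and fixed covariance.

Write $Z^0_{ij}=\psi_j(\zeta_{ij})$, with $\zeta_{ij}$ standard logistic and $\psi_j$ increasing. The map $\psi_j$ is Lipschitz, because $G_{0j}(1-G_{0j})/G_{0j}'$ is bounded. If $Z^0_{ij}$ has rank $k$, put $\hat z_{ij}=\psi_j(E\zeta_{(k)})$. This depends only on the ranks, and $|\hat z_{ij}|\le C\sqrt{\log n}$.

The logistic order statistic $\zeta_{(k)}$ has variance at most $4/\min(k,n+1-k)$. It is log-concave, so its fourth central moment is at most a constant times its squared variance. Consequently,
$$\begin{aligned}I(Z^0_A;Z^0_{A^c}\mid W_A)&\le\sum_iE\,\mathrm{KL}\{g_0(\cdot\mid Z^0_{iA})\|g_0(\cdot\mid\hat z_{iA})\}\\&\le C\sum_{j\in A}\sum_iE\big\{(\log n)|Z^0_{ij}-\hat z_{ij}|^2+|Z^0_{ij}-\hat z_{ij}|^4\big\}=O(\log^2n).\end{aligned}$$
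By (11) and data processing, every event $\mathcal E$ satisfies
$$\mathbb P(\mathcal E)\le\frac{C\log^2n}{\log\{1/\mathbb Q(\mathcal E)\}}. \tag{12}$$

*Step 3: rectangle probabilities.* Give row $i$ the weight $\chi_i=1\{\text{row }i\text{ is complete}\}/\pi_*(U_{iA})$ if $U_{iA}\in V_A$, and $\chi_i=1$ otherwise. Under $\mathbb Q$, given $(g,Z,U_A)$, these weights are independent and bounded, with mean one.

Rectangles select at most $(n+1)^{2p}$ subsets of the rows. Hoeffding's inequality and the Vapnik–Chervonenkis inequality therefore show that both $n^{-1}\sum_i\delta_{Z_i}$ and $n^{-1}\sum_i\chi_i\delta_{Z_i}$ are within $s$ of $P_g$ on all rectangles, except with $\mathbb Q$-probability at most $n^Ce^{-ns^2/C}$.

Take $s=M_n^{1/2}\log n/\sqrt n$. By (12), the same bounds hold with $\mathbb P$-probability tending to one. In the true experiment, the same inequalities show that $n^{-1}\sum_i\chi_i\delta_{U_i}$ is within $s$ of $P_0$ on all rectangles, with probability tending to one.

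With probability tending to one, every column has an observed value below $V_j$. For $B=\prod_j(a_j,b_j]\subseteq V$, let $B'=\prod_j(Z_j^n(a_j),Z_j^n(b_j)]$. Then $\tilde Q(B)=P_g(B')$. A row of positive weight has $U_i\in B$ exactly when $Z_i\in B'$, because either event forces $U_{iA}\in V_A$, and the row is then complete. Hence $d_V(\tilde Q)\le2s$.

By Theorem 3, $\tilde Q$ lies in the neighborhood of Lemma 5 with posterior probability tending to one. That lemma bounds the errors in the copula and in the margins $j\notin A$ by $Cs$. For $j\in A$, the unweighted bound places $\tilde F_j$ within $s+1/n$ of the empirical distribution function, which is within $O_P(n^{-1/2})$ of the truth. Since $s=o(M_n\log n/\sqrt n)$, the theorem follows. ∎

### A.6 Proofs of the propositions

*Proof of Proposition 1.* Let $P_0$ have density $1+\frac12(2u_1-1)(2u_2-1)$ on the unit square. Let $E=\{u_1\le1/2\}$ and $P=P_0(\cdot\mid E)$. Neither density factorizes. After its support is rescaled to the unit square, each is positive and bilinear. Each is therefore a mixture of products of the densities $2u$ and $2(1-u)$.

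If $U$ has density $2u$, then $\Phi^{-1}(U)$ is distributed as the maximum of two independent standard normals. Hence $\sqrt2\,\Phi^{-1}(U)$ is distributed as $\varepsilon+|\varepsilon'|$, with $\varepsilon,\varepsilon'$ independent standard normals. The density $2(1-u)$ gives $\varepsilon-|\varepsilon'|$. Both laws thus have a latent vector $\xi+\varepsilon$ with each $|\xi_j|$ half-normal, so their latent densities lie in $\mathcal N_1$. ∎

*Proof of Proposition 2.* Fix cut points on each latent axis, giving one rectangle for each cell. Center a Gaussian with covariance $s^2I$ in the interior of each rectangle. Let $M_s$ be the $N\times N$ matrix whose columns are the cell probabilities of these Gaussians.

As $s\to0$, $M_s$ tends to the identity. For a positive table $x$, the vector $w=M_s^{-1}x$ is therefore positive for small $s$. It sums to one because the columns of $M_s$ do. The mixture with weights $w$ produces exactly the table $x$. ∎
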